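# Random Logic Programs: General Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper extends the linear model of random logic programs from negative two-literal rules to normal rules with positive and negative bodies of any bounded length. For every fixed choice of the parameters, the expected number of answer sets is shown either to converge to an explicit constant or to decay exponentially. We determine exactly when the probability of consistency stays bounded away from zero. Outside a degenerate tangent case, we also find the limit distribution of the number of answer sets. As an application, we obtain an explicit density threshold for programs whose bodies all have the same length $m\ge2$.

## 1 Introduction

Random instances are a standard tool for understanding SAT and constraint satisfaction, and they serve as benchmarks in answer set programming (ASP) as well. Their theory is much less developed for ASP, where adding a rule can both destroy and create solutions.

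Zhao and Lin (2003) experimented with random programs whose bodies mix positive and negative literals. Namasivayam and Truszczyński (2009) proved consistency results for sparse and dense two-literal programs. Wang, Wen and Mu (2015) introduced the *linear model* on $n$ atoms. In it, each rule $u\leftarrow \mathit{not}\ v$ appears independently, with probability $c_1/n$ if $u\ne v$ and $c_2/n$ if $u=v$. Their main theorem states that the expected number of answer sets tends to
$$\frac{\alpha e^{(c_1-c_2)/\alpha}}{\alpha+c_1},\qquad\text{where }\alpha\ln\alpha=c_1. \tag{1}$$
They estimated the probability of consistency under an independence assumption, and they left more general program classes open. Wen et al. (2016) treated negative two-literal programs of quadratic size.

The closest later work we know is that of Marcus et al. (2026), who study fixed points of sparse Boolean networks by methods of statistical physics. They compute two moments, explain clusters of fixed points by short cycles, and find the distribution in the frozen phase. They also observe that the probability of having a fixed point vanishes at the transition. Up to complementation, their inhibitory model is the negative two-literal model.

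Fixed points, however, correspond to *supported* models. Once bodies contain positive atoms, an answer set must also be derivable without circularity, which is a global condition. It changes the limit, and it can eliminate answer sets even when the expected number of supported models is 1.

Our contributions are the following.

1. We extend (1) to every fixed finite mixture of normal rule types (Theorem 1). This includes a regime of exponential decay that does not occur for negative programs.
2. We characterize the parameters for which consistency has probability bounded away from zero. When the *contact points* of Definition 2 are absent, we also determine the limit distribution of the number of answer sets (Theorem 2).
3. We locate a threshold for the fixed-length programs considered by Zhao and Lin (Theorem 3). Above it, consistency is exponentially unlikely. Below it, consistency has probability bounded away from zero, apart from a critical case. For two body literals the threshold is about $8.00$ rules per atom.

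Several ideas come from elsewhere. Activation times are used as in bootstrap percolation (Janson et al. 2012). The Gaussian treatment of tangencies follows Darling and Norris (2005), and Moore et al. (2007) found related jumps for Horn formulas. The multinomial counting and the cluster picture appear in Marcus et al. (2026). Conditioning on short cycles is due to Robinson and Wormald (1994) and Janson (1995). The two-copy recursion on trees is in the spirit of Aldous and Bandyopadhyay (2005).

Section 2 fixes terminology. Section 3 presents the model and the two main theorems, and Section 4 treats bodies of fixed length. Section 5 concludes. Standard tools and technical lemmas are collected in the Appendix.

## 2 Answer Set Semantics and Supported Models

Let $A_n$ be a set of $n$ atoms. A *rule of type $(i,j)$* has the form
$$v\leftarrow u_1,\dots,u_i,\ \mathit{not}\ u_{i+1},\dots,\mathit{not}\ u_{i+j},$$
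with distinct body atoms. It is a *contradiction rule* if $\mathit{not}\ v$ occurs in its body, and *pure* otherwise. A program $P$ is a set of rules.

A body is *true in* $S\subseteq A_n$ if its positive atoms lie in $S$ and its negated atoms do not. Let $T_P(S)$ be the set of heads of rules whose bodies are true in $S$. The set $S$ is a *supported model* if $T_P(S)=S$.

The reduct $P^S$ is obtained by deleting the rules with a negated atom in $S$ and then erasing all negative literals. The set $S$ is an *answer set* if it is the least model of $P^S$ (Gelfond and Lifschitz 1988). We write $\mathsf{AS}(P)$ for the set of answer sets and put $Z=|\mathsf{AS}(P)|$. The program is *consistent* if $Z>0$.

**Proposition 1.** *A set $S$ is an answer set if and only if the rules with bodies true in $S$ (i) have their heads in $S$, and (ii) derive all of $S$ once their negative literals are erased. In particular, answer sets are supported.*

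*Proof.* Condition (i) says that $S$ is a model of $P^S$. When it holds, forward chaining in $P^S$ stays inside $S$, and so uses only rules with true bodies. ∎

The *dependency graph* has one arc $u\to v$ for each occurrence of $u$ in the body of a rule with head $v$. All cycles are directed, and loops count as cycles. An arc $u\to v$ is *sensitive for $S$* if $v\in T_P(S)\triangle T_P(S\triangle\{u\})$. A cycle is sensitive if all its arcs are. Its *closure* is the set of atoms reachable from it along sensitive arcs.

**Proposition 2.** *An answer set $S$ contains no cycle that is sensitive for $S$.*

*Proof.* If $u\to v$ is sensitive and $u,v\in S$, then every true body of $v$ contains $u$ positively. Hence no atom of such a cycle can be derived first. ∎

## 3 Random Programs and Their Properties

**Definition 1 (General linear model $\mathsf L(g,\rho)$).** Fix $\rho\ge0$ and a polynomial $g(x,y)=\sum c_{ij}x^iy^j$ with non-negative coefficients. A random program contains each rule independently, as follows.

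1. A pure rule of type $(i,j)$ has probability $1-e^{-w_{ij}}$, where $w_{ij}=c_{ij}\,i!\,j!\,n^{-i-j}(1+O(1/n))$.
2. A contradiction rule of type $(i,j)$ has probability $1-e^{-w'_{ij}}$, where $w'_{ij}=\rho\, w_{ij}(1+O(1/n))$.

The model is *balanced* if $w'_{ij}=w_{ij}$ for all $j\ge1$.

The subscripts $x$ and $y$ denote partial derivatives. We assume throughout that $g(0,1)>0$ and $g_y\not\equiv0$, since otherwise $Z=1$ always. The model of Wang, Wen and Mu is the case $g=c_1y$, $\rho=c_2/c_1$.

**Definition 2.** Put $f=1-e^{-g}$. A number $s\in[0,1]$ is *admissible* if, with $t=1-s$,
$$f(s,t)=s\qquad\text{and}\qquad f(x,t)\ge x\quad\text{for }0\le x\le s .$$
A *contact point* is an $x\in(0,s)$ with $f(x,t)=x$.

An admissible $s$ lies in $(0,1)$. It is unique, because admissible numbers $s<s'$ would give $s\le f(s,1-s')<f(s,1-s)=s$. Define
$$a=f_x(s,t)=t\,g_x(s,t),\qquad b=f_y(s,t)=t\,g_y(s,t).$$
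Then $b>0$, and admissibility gives $0\le a\le1$. There are finitely many contact points, by analyticity. For a standard Brownian bridge $\beta$ on $[0,1]$, put
$$\theta=\Pr\Big(\beta(x)>\frac{f_y(x,t)}{1-a+b}\,\beta(s)\ \text{ for every contact point }x\Big).$$
The Gaussian vector involved is non-degenerate, so $\theta>0$. We have $\theta=1$ if there is no contact point, and $\theta=1/2$ if there is one.

Let $N_k$ be the number of answer sets of size $k$. Its expectation has an exact expression.

**Proposition 3.** *Fix $k$. Let $\tau_1,\dots,\tau_n$ be independent, with values in $\{0,\dots,k,\infty\}$ and*
$$\Pr(\tau_v\le l)=F(l):=1-\exp\Big(-\sum_{i,j}w_{ij}\binom li\binom{n-k}j\Big),\qquad 0\le l\le k .$$
*Put $U(l)=|\{v:\tau_v\le l\}|$. Then*
$$E[N_k]=R_k\Pr\big(U(k)=k,\text{ and }U(l)>l\text{ for all }0\le l<k\big), \tag{2}$$
*where $R_k=\exp\big(\sum_{i,j}j\,(w_{ij}-w'_{ij})\binom ki\binom{n-k}j\big)$.*

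*Proof.* Fix $S$ of size $k$. Condition (i) of Proposition 1 forbids $(n-k)\binom ki\binom{n-k}j$ rules of type $(i,j)$. Of these, $j\binom ki\binom{n-k}j$ are contradiction rules. So (i) has probability $R_k(1-F(k))^{n-k}$.

Given (i), condition (ii) concerns only pure rules with head in $S$ and a true body. Keep a list of derived atoms. At step 0, reveal those rules that have no positive body atom. At step $l\ge1$, reveal those whose positive body lies within the first $l$ listed atoms and contains the $l$-th. After each step, append the new heads to the list.

No rule is revealed twice. Thus at step $l$ each unlisted atom of $S$ is appended independently, with probability $\Pr(\tau_v=l\mid\tau_v\ge l)$. Until the process stops, the length of the list therefore evolves like $|\{v\le k:\tau_v\le l\}|$. All of $S$ is derived exactly when this exceeds $l$ for every $l<k$. Multiplying by $\binom nk$ gives (2). ∎

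We can now state the main result.

**Theorem 1.** *Let $P$ be generated under $\mathsf L(g,\rho)$. If an admissible $s$ exists, then*
$$\lim_{n\to\infty}E[|\mathsf{AS}(P)|]=\mu:=\theta\,\frac{1-a}{1-a+b}\,e^{(1-\rho)b}.$$
*Otherwise $E[|\mathsf{AS}(P)|]\le e^{-\Omega(n)}$.*

For $g=c_1y$ we have $t=1/\alpha$, $a=0$, $b=c_1/\alpha$ and $\theta=1$, which recovers (1).

If there is no admissible number, or if $a=1$, then Theorem 1 shows that $P$ is inconsistent with probability tending to 1 (*w.h.p.*). The next theorem treats the remaining parameters.

**Theorem 2.** *Let $P$ be generated under $\mathsf L(g,\rho)$, with $s$ admissible and $a<1$.*

1. *If $a+b=1$, then $\Pr(Z>0)\to0$. Otherwise $\liminf\Pr(Z>0)>0$, and every moment of $Z$ is bounded.*
2. *Suppose $a+b<1$ and there is no contact point. Then*
$$\Pr(Z>0)\to e^{(1-\rho)b}\sqrt{\frac{1-a-b}{1-a+b}} .$$
*Given $Z>0$, the law of $\log_2Z$ tends to the Poisson law with mean $-\frac12\ln\big(1-b^2/(1-a)^2\big)$.*
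3. *Suppose $a+b>1$ and there is no contact point. Let $W(z)=\sum_{j\ge0}\Lambda_jz^j$ be the random series constructed after (6) below. Then $Z$ converges in distribution to $\sum_j2^jK_j$, where, given $W$, the $K_j$ are independent Poisson variables with means $\Lambda_j$. In particular, $\Pr(Z>0)\to1-E[e^{-W(1)}]$.*

To prove Theorem 1, we first show that only sizes $k=sn+O(\sqrt n)$ matter. We then split (2) into the binomial probability $\Pr(U(k)=k)$ and the factor
$$Q_k=\Pr\big(U(l)>l\text{ for all }l<k\ \big|\ U(k)=k\big).$$
With $u=k/n$, we have uniformly
$$F(l)=f(l/n,1-u)+O(1/n),\qquad F(l+1)-F(l)=\frac{f_x(l/n,1-u)}n+O(n^{-2}). \tag{3}$$
Also, $R_k$ is bounded, and it tends to $e^{(1-\rho)b}$ when $u\to s$.

**Proposition 4.** *If no admissible number exists, then $E[N_k]\le e^{-\Omega(n)}$ uniformly in $k$. If $s$ is admissible and $\delta>0$ is small, the same bound holds for $|k/n-s|\ge\delta$. For the remaining $k$,*
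$$\Pr(U(k)=k)\le O(n^{-1/2})\,e^{-\Omega((k-sn)^2/n)}. \tag{4}$$
*If $(k-sn)/\sqrt n\to z$, then*
$$\sqrt n\,\Pr(U(k)=k)\to\frac1{\sqrt{2\pi st}}\exp\Big(-\frac{(1-a+b)^2z^2}{2st}\Big).$$

*Proof.* The function
$$\chi(u)=\max\Big(|u-f(u,1-u)|,\ \max_{0\le x\le u}\big(x-f(x,1-u)\big)\Big)$$
is continuous and vanishes only at an admissible number. By (3), the event in (2) forces one specified binomial variable $U(l)$ to deviate from its mean by at least $n\chi(k/n)-O(1)$. Compactness and Hoeffding's inequality give the exponential bounds.

The function $u-f(u,1-u)$ vanishes at $s$, with derivative $1-a+b>0$. The other claims therefore follow from Fact 3 of the Appendix. ∎

**Proposition 5.** *Let $s$ be admissible and $(k-sn)/\sqrt n\to z$. For a standard Brownian bridge $\beta_0$, put*
$$\xi_z(x)=\sqrt s\,\beta_0\Big(\frac{f(x,t)}s\Big)+z\Big((1-a+b)\frac{f(x,t)}s-f_y(x,t)\Big).$$
*Then $Q_k\to(1-a)\,\theta(z)$, where $\theta(z)=\Pr(\xi_z(x)>0\text{ at every contact point }x)$.*

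*Proof.* Condition on $U(k)=k$ and put $V_j=k-U(k-j)$. We need $V_j<j$ for $1\le j\le k$. We consider three ranges of $j$.

*The range $j\le D$, with $D$ fixed.* By (3), the increments of $(V_j)_{j\le D}$ converge to independent Poisson variables with mean $a$. So the probability that $V_j<j$ throughout this range has a limit. By the ballot theorem, that limit decreases to $1-a$ as $D\to\infty$. This settles the case $a=1$. From now on let $a<1$.

*The range $D<j\le\eta n$.* Choose $\eta>0$ and $a'<1$ such that $f_x(x,t)<a'$ on $[s-2\eta,s]$. This interval contains no contact point. For large $n$, the variable $V_j$ is binomial with mean at most $a'j$. By Chernoff's bound, a violation in this range has probability at most $\sum_{j>D}e^{-\Omega(j)}$.

*The range $j>\eta n$.* Condition further on $V_1,\dots,V_D$, with $V_D<D$. The remaining $k-V_D$ times are independent, with distribution function $F(l)/F(k-D)$. Hence, with $x=l/n$, the mean of $U(l)$ is $k\,f(x,1-u)/f(u,1-u)+O(1)$. Expand this in $u$ around $s$ and apply Donsker's theorem. On a suitable probability space,
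$$U(l)-l=n\big(f(x,t)-x\big)+\sqrt n\,\big(\xi_z(x)+o(1)\big)$$
uniformly for $l\le k-\eta n$.

The first term is non-negative, and it is $\Omega(n)$ outside any fixed neighbourhood of the contact points. So if $\xi_z$ is positive at all contact points, then $U(l)>l$ throughout the range for large $n$. If $\xi_z(x_0)<0$ at a contact point $x_0$, the inequality fails at $l=\lfloor x_0n\rfloor$, where the first term is $O(1)$. The event $\xi_z(x_0)=0$ has probability zero. Thus the conditional probability for this range tends to $\theta(z)$, whatever the values of $V_1,\dots,V_D$.

Now let $n\to\infty$ and then $D\to\infty$. ∎

*Proof of Theorem 1.* The exponential bound follows from Proposition 4. If $s$ is admissible, then Propositions 3–5 and dominated convergence give
$$\lim E[Z]=\frac{1-a}{1-a+b}\,e^{(1-\rho)b}\,E[\theta(\zeta)],$$
where $\zeta$ is centred normal with variance $st/(1-a+b)^2$.

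On $[0,s]$, a Brownian bridge decomposes as $\beta(x)=\frac xs\beta(s)+\sqrt s\,\beta_0(x/s)$, with $\beta_0$ independent of $\beta(s)$. Take $\zeta=\beta(s)/(1-a+b)$. At a contact point we then have $\xi_\zeta(x)=\beta(x)-f_y(x,t)\zeta$. Hence $E[\theta(\zeta)]=\theta$. ∎

The rest of this section proves Theorem 2, so let $s$ be admissible and $a<1$. The plan is to group the answer sets into clusters, and to compute the factorial moments of the cluster counts given the neighbourhoods of the short cycles. We first describe the limit of those neighbourhoods.

**Gates and input trees.** A *random gate* is a disjunction of conjunctions. The numbers of conjunctions of type $(i,j)$ are independent Poisson variables with means $c_{ij}$, and repeated empty conjunctions are merged. Each conjunction has its own $i$ positive and $j$ negative input *slots*. The mean number of slots is $\kappa=g_x(1,1)+g_y(1,1)$. A *marked gate* is a random gate biased by its number of slots, with one slot marked uniformly.

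An *input tree* has a random gate at its root, and each slot is fed by an independent input tree. Given the tree, let $X_d$ be the probability that the root is true when the vertices at depth $d$ are independently true with probability $s$. Since $f(s,t)=s$, the sequence $X_d$ is a bounded martingale. Call its limit $X$. By passing to the limit, $X$ is also the probability that the root is true when the vertices at any fixed depth are independently true with their own probabilities $X$.

**Decorated cycles.** A *decorated $\ell$-cycle* is built in three steps.

1. From each vertex of a directed $\ell$-cycle, grow outwards a Galton–Watson tree with Poisson($\kappa$) offspring. Call all vertices so far *forward*.
2. Give each forward vertex an independent marked gate, whose marked slot is fed by its predecessor.
3. Feed every other slot by an independent input tree.

Let $\mathcal C$ be a Poisson process of decorated cycles, with mean number $\kappa^\ell/\ell$ of length $\ell$. For general $\rho$, the intensity of loops with a negative marked slot is multiplied by $\rho$. Until the last paragraph of the proof of Theorem 2, we consider only the balanced model and $\rho=1$.

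Given a decorated cycle $C$, make the root of each attached input tree true independently, with its probability $X$. Call an arc between forward vertices sensitive if the receiving gate then depends on its marked slot. For $L\le\infty$, assign the weight

- $0$ if the cycle is sensitive and has an odd number of negative arcs;
- $z$ if it is sensitive, has a positive even number of negative arcs, and has a finite closure with at most $L$ vertices;
- $2$ if it is sensitive and has a positive even number of negative arcs, but its closure is larger;
- $1$ otherwise.

Let $\omega_C^L(z)$ be the expected weight given $C$. For finite $L$, define
$$W_L(z)=\frac1{1-a+b}\exp\Big(-\sum_{\ell\le L}\frac{(a-b)^\ell}\ell\Big)\prod_{C\in\mathcal C,\ |C|\le L}\omega_C^L(z), \tag{5}$$
where $|C|$ is the length of the cycle.

After averaging over the gates and input trees, the forward arcs are independent. Each is sensitive and positive with probability $a/\kappa$, and sensitive and negative with probability $b/\kappa$. So sensitive $\ell$-cycles with a positive even number of negative arcs have intensity
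$$e_\ell=\frac1\ell\Big(\frac{(a+b)^\ell+(a-b)^\ell}2-a^\ell\Big).$$
The closure of such a cycle is a Poisson($a+b$) Galton–Watson forest with $\ell$ roots. Let $q_{\ell,L}$ be the probability that this forest has at most $L$ vertices, and put $\nu_L=\sum_{\ell\le L}e_\ell q_{\ell,L}$. The Poisson product formula gives
$$E[W_L(z)]=\frac1{1-a+b}\exp\Big(-\sum_{\ell\le L}\frac{a^\ell}\ell+(z-2)\nu_L\Big). \tag{6}$$
Here $\nu_L\uparrow\nu=\sum_\ell e_\ell q^\ell$, where $q$ is the extinction probability of one tree. If $a+b=1$, then $\nu=\infty$. Otherwise $(a+b)q<1$, so $\nu<\infty$.

Suppose $a+b\ne1$, and define $W_L^\infty$ by using $\omega_C^\infty$ in (5). For $z\ge0$, the ratio $W^\infty_L(z)/E[W^\infty_L(z)]$ is a non-negative martingale, and the means converge. The $W_L^\infty$ are polynomials with non-negative coefficients. By Vitali's theorem they converge almost surely to an entire function
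$$W(z)=\sum_{j\ge0}\Lambda_jz^j .$$
For $0\le z\le2$ we have $W_L(z)\ge W^\infty_L(z)$, and the two means have the same limit. Hence $W_L(z)\to W(z)$ in probability.

**The finite program.** Let $\mathcal S$ be the set of supported models $S$ with $\big||S|-sn\big|\le n^{2/3}$. Let $\mathcal S_L$ consist of those members that contain no sensitive cycle of length at most $L$. By Propositions 2 and 4,
$$E[|\mathsf{AS}(P)\setminus\mathcal S_L|]\le E[|\mathsf{AS}(P)\setminus\mathcal S|]\le e^{-\Omega(n^{1/3})}. \tag{7}$$
A *switch* of $S$ is a closure with at most $L$ atoms whose cycle meets both $S$ and its complement. Let $j(S)$ be the number of switches. To *flip* a set $\Delta$ is to replace $S$ by $S\triangle\Delta$.

Fix a sufficiently small $\varepsilon>0$. Two sets are *far* if their distance $|S\triangle S'|$ exceeds $\varepsilon n$. For $z_1,\dots,z_r\in[0,2]$, put
$$Y_L=\sum_{\substack{S_1,\dots,S_r\in\mathcal S_L\\ \text{pairwise far}}}\ \prod_{i=1}^r(z_i/2)^{j(S_i)} .$$

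The *$L$-pattern* of a decorated cycle is the isomorphism type of the following truncation. Keep the forward vertices within distance $L$ of the cycle, with their gates. Keep their input trees down to depth $L$, and remove the gates of the vertices at that depth, which we call *leaves*.

The same exploration can be performed from a cycle of the dependency graph. If it meets an atom twice, its pattern is recorded as *bad*. Let $\mathcal C_L$ and $\mathcal C_L^{n}$ be the multisets of $L$-patterns of the cycles of length at most $L$, in $\mathcal C$ and in $P$ respectively.

The next three propositions concern the balanced model and are proved in the Appendix.

**Proposition 6.** *Let $a+b\ne1$. All moments of $|\mathcal S|$ and $Z$ are bounded. Moreover,*
$$\lim_{L\to\infty}\limsup_{n\to\infty}\Pr\big(\text{two members of }\mathcal S\text{ have distance in }(L,\varepsilon n]\big)=0 .$$
*If $a+b<1$, then w.h.p. no two members of $\mathcal S$ are far.*

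**Proposition 7.** *For fixed $L$, $\mathcal C_L^n$ converges in distribution to $\mathcal C_L$. Suppose that $r=1$ or $a+b>1$. For every set $\mathcal E$ of multisets of patterns,*
$$E\big[Y_L\,1\{\mathcal C^n_L\in\mathcal E\}\big]\to\eta_{r,L}\,E\Big[1\{\mathcal C_L\in\mathcal E\}\prod_{i=1}^rW_L(z_i)\Big],$$
*where the constants $\eta_{r,L}$ satisfy $\eta_{1,L}=1$ and $\eta_{r,L}\to1$ as $L\to\infty$.*

**Proposition 8.** *For fixed $L$, the following holds w.h.p. For each $S\in\mathcal S_L$, flipping collections of switches produces $2^{j(S)}$ distinct members of $\mathcal S_L$, all with the same value of $j$. If no two members of $\mathcal S$ have distance in $(L,\varepsilon n]$, then not being far is an equivalence relation on $\mathcal S_L$, and these families are its classes.*

*Proof of Theorem 2.* If $a+b\ne1$, part 1 follows from Theorem 1, Proposition 6 and the inequality $\Pr(Z>0)\ge E[Z]^2/E[Z^2]$.

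Let $a+b=1$. By (7) and Proposition 8, w.h.p. consistency implies $\sum_{S\in\mathcal S_L}2^{-j(S)}\ge1$. Proposition 7 with $r=1$ gives $\limsup\Pr(Z>0)\le E[W_L(1)]$. This tends to 0 as $L\to\infty$, by (6).

Now suppose that $a+b\ne1$ and there is no contact point. Join two answer sets if they are not far, and let $K^n_j$ be the number of components of size $2^j$. Let $Y(K^n)$ be the sum of $z_1^{j_1}\cdots z_r^{j_r}$ over ordered $r$-tuples of distinct components of sizes $2^{j_1},\dots,2^{j_r}$.

By Proposition 7, $E[|\mathcal S_L|]\to E[W_L(2)]$. By (6), this limit tends to $\mu$ as $L\to\infty$. Since also $E[Z]\to\mu$, it follows from (7) that
$$\lim_{L\to\infty}\limsup_{n\to\infty}\Pr(\mathcal S_L\ne\mathsf{AS}(P))=0 .$$
By Propositions 6 and 8, in the same double limit the identities $Y_L=Y(K^n)$ and $Z=\sum_j2^jK^n_j$ hold with probability tending to 1.

Since $E[Z]$ is bounded, $K^n$ is tight among finitely supported sequences. Take any subsequence along which $(K^n,(\mathcal C^n_L)_{L\ge1})$ converges in distribution, and call the limit $(K,(\mathcal C_L)_{L\ge1})$.

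We need uniform integrability on both sides of Proposition 7. On the left it follows from $Y_L\le|\mathcal S|^r$, $Y(K^n)\le Z^r$ and Proposition 6. On the right, $W_L(z)\le W_L(2)$, and there are two cases.

- If $a+b>1$, Propositions 6 and 7 with all $z_i=2$ bound every moment of $W_L(2)$ uniformly in $L$.
- If $a+b<1$, Jensen's inequality gives $E[\omega^L_C(2)^2]-1\le3((a+b)/\kappa)^\ell$ for a decorated $\ell$-cycle. The product formula then bounds $E[W_L(2)^2]$.

Apply Proposition 7 to an event determined by a fixed $\mathcal C_{L_0}$. Letting $n\to\infty$ and then $L\to\infty$, we obtain
$$E[Y(K)\mid\mathcal C]=\prod_{i=1}^rW(z_i),$$
for $r=1$, and for all $r$ if $a+b>1$.

If $a+b>1$, comparing coefficients shows that the conditional factorial moments of $K$ are those of independent Poisson variables with means $\Lambda_j$. These moments determine the law.

If $a+b<1$, then $\sum_jK_j\le1$ by Proposition 6, so $\Pr(K_j=1\mid\mathcal C)=\Lambda_j$. Here $q=1$, so $\nu=-\frac12\ln(1-b^2/(1-a)^2)$. By (6), $E[W(z)]=\mu e^{(z-2)\nu}$. Therefore $\Pr(K_j=1)=\mu e^{-2\nu}\nu^j/j!$, which is the law in part 2.

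In both cases the joint limit does not depend on the subsequence. This proves the theorem for the balanced model.

Finally, the general model has density
$$(\rho+o(1))^J\exp\big((1-\rho)g_y(1,1)+o(1)\big)$$
with respect to the balanced model with the same $w_{ij}$. Here $J$ is the number of contradiction rules, a sum of independent indicators with bounded mean. The density is thus bounded in $L^2$. By Cauchy–Schwarz, moment bounds and w.h.p. statements transfer, and with Theorem 1 this gives part 1.

Moreover, w.h.p. $J$ is the number of negative loops recorded in $\mathcal C^n_1$. So the joint convergence transfers too: the intensity of negative loops is multiplied by $\rho$, and the law of $K$ given $\mathcal C$ is unchanged. The factor of $W$ coming from negative loops is independent of the rest and has mean $e^{-\rho b}$. Hence $E[W(z)]$ is multiplied by $e^{(1-\rho)b}$, as part 2 requires. ∎

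## 4 Random Programs with Bodies of Fixed Length

Fix $m\ge2$ and $c>0$, and put $\gamma=c/2^m$. There are $2^mn\binom nm$ rules with $m$ body literals. The *uniform model* chooses a uniformly random set of $\lfloor cn\rfloor$ of them. Such programs, with $k=m+1$, are the $k$-LP programs of Zhao and Lin (2003). The *independent model* includes each rule with probability $\gamma/\binom nm$. It is the balanced model with $g=\gamma(x+y)^m$.

In the independent model, the probability that $v\in T_P(S)$ does not depend on $S$. So the expected number of supported models is exactly 1 at every density. Answer sets behave differently.

For $m\ge3$, let $\gamma_m$ be the smaller root of $m\gamma e^{-\gamma}=1$. Let $\gamma_2$ be given by the unique solution of
$$4\gamma v=e^{2v},\qquad(1+2v)e^{-v}=1+e^{-\gamma},\qquad0<v<\tfrac12 .$$
Put $c_m^*=2^m\gamma_m$. Numerically, $c_2^*\approx8.00$, $c_3^*\approx4.95$ and $c_4^*\approx5.72$. For large $m$, $c_m^*\sim2^m/m$.

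**Theorem 3.** *Let $m\ge2$ and $a=m\gamma e^{-\gamma}$.*

1. *If $c>c_m^*$, then $\Pr(Z>0)\le e^{-\Omega(n)}$ in both models.*
2. *If $c<c_m^*$ and $a\ne1/2$, then $\liminf\Pr(Z>0)>0$ in both models.*
3. *If $c<c_m^*$, then in the independent model $E[Z]\to1-a$ and $\Pr(Z>0)$ converges. Its limit is $\sqrt{1-2a}$ when $a\le1/2$.*

*Proof.* The only candidate for admissibility has $t=e^{-\gamma}$, and then $a=b=m\gamma t$. Substituting $v=\gamma(x+t)^m$ gives
$$x-f(x,t)=\phi(v):=(v/\gamma)^{1/m}+e^{-v}-1-e^{-\gamma}.$$
We have $\phi(\gamma)=0$, and $\phi<0$ on $[0,\gamma t^m]$. So $s$ is admissible without contact points if $\phi<0$ on $(0,\gamma)$. It is not admissible if $\phi$ is positive somewhere in that interval.

The derivative $\phi'$ has the sign of $1-h$, where $h(v)=m\gamma^{1/m}v^{1-1/m}e^{-v}$. The function $h$ increases up to $v=1-1/m$ and then decreases, and $h(\gamma)=a$.

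*The case $m\ge3$.* Since $(m-1)e^{-(1-1/m)}>1$, we have $\gamma_m<1-1/m$. If $\gamma<\gamma_m$, then $h<1$ on $(0,\gamma]$, so $a<1$ and $\phi<0$ on $(0,\gamma)$.

If $\gamma>\gamma_m$, then either $a>1$, which excludes admissibility, or $a\le1$ and $\gamma>1$. In the latter case take $x=t/(m-1)<s$. Since $t<1/e$,
$$f(x,t)<g(x,t)=x\,a\,t^{m-2}\Big(\frac m{m-1}\Big)^{m-1}<x .$$

*The case $m=2$.* Here $a\le2/e<1$. If $\gamma\le e/2$, then $h\le1$ and $\phi$ is strictly increasing. If $\gamma>e/2$, then $\phi$ increases, decreases and increases again on $(0,\gamma)$. Its local maximum is at the root $v<1/2$ of $4\gamma v=e^{2v}$. The value $\Phi(\gamma)$ there satisfies
$$\Phi(\gamma)=(1+2v)e^{-v}-1-e^{-\gamma},\qquad\Phi'(\gamma)=\frac{\gamma e^{-\gamma}-ve^{-v}}\gamma .$$
For $\gamma\le3/2$ we have $\Phi\le2e^{-1/2}-1-e^{-3/2}<0$. For large $\gamma$ we have $f(t,t)<4\gamma t^2<t$, so $\Phi>0$. At a zero of $\Phi$,
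$$e^{-\gamma}=ve^{-v}\Big(2-\frac{e^v-1}v\Big)\ge0.7\,ve^{-v}.$$
As $\gamma>3/2$ there, this gives $\Phi'>0$. Hence $\Phi$ has a single zero $\gamma_2$, at which it changes from negative to positive.

Theorems 1 and 2 now give all claims for the independent model.

*The uniform model.* This is the independent model conditioned on the event $\mathcal B=\{|P|=\lfloor cn\rfloor\}$, which has probability $\Theta(n^{-1/2})$. Part 1 follows at once.

For part 2, fix sets $S$ and $S'$. At least half of all rules have bodies false in both. By Proposition 1, these rules do not affect whether $S$ and $S'$ are answer sets. The number of them in $P$ is binomial with variance $\Omega(n)$. Hence $\Pr(\mathcal B\mid S,S'\in\mathsf{AS}(P))=O(n^{-1/2})$, and so $E[Z^2\mid\mathcal B]=O(E[Z^2])=O(1)$.

Next let $|S|=k$ with $|k-sn|\le\sqrt n$, and let $G$ count the rules of $P$ with bodies true in $S$. Given that $S$ is supported, $G$ is a sum of $k$ independent variables with mean $\gamma/s+O(1/n)$ and bounded variance. So the conditional mean of $(G-\gamma n)^2$ is $O(n)$. This remains true given that $S$ is an answer set, an event of conditional probability $Q_k\to1-a$.

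The number of other rules is an independent binomial variable with mean $(c-\gamma)n$ and variance $\Theta(n)$. Chebyshev's inequality and the local limit theorem give $\Pr(\mathcal B\mid S\in\mathsf{AS}(P))=\Omega(n^{-1/2})$. Summing over these $S$, and using Propositions 4 and 5, yields $E[Z\mid\mathcal B]=\Omega(1)$. The second moment inequality completes the proof. ∎

The two cases have different kinds of transition. In the independent model, $\lim E[Z]$ reaches zero continuously at $c_m^*$ when $m\ge3$. When $m=2$ it jumps from about $0.46$ to $0$.

## 5 Conclusion

We have determined the limit of the expected number of answer sets for every model $\mathsf L(g,\rho)$. Consistency has probability bounded away from zero exactly when an admissible number exists, $a<1$ and $a+b\ne1$. In all other cases its probability tends to zero.

Some questions remain open. When there are contact points, $a<1$ and $a+b\ne1$, we have not found the limit distribution. For the uniform model we have located the threshold, but not the limiting probabilities or the behaviour at $c=c_m^*$ and at $a=1/2$. Disjunctive programs are not covered, since Proposition 1 fails for them.

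## Appendix

### A.1 Basics of probability

Besides the inequalities of Hoeffding and Chernoff, we use the following standard facts.

1. **Ballot theorem** (Takács 1967). Let $\Pi_j$ be the partial sums of independent Poisson variables with mean $a\le1$. Then $\Pr(\Pi_j<j\text{ for all }j\ge1)=1-a$.
2. **Donsker's theorem.** Let $G_k$ be the empirical distribution function of $k$ independent uniform variables on $[0,1]$. On a suitable probability space, $\sqrt k\,(G_k(x)-x)$ converges uniformly, almost surely, to a Brownian bridge.
3. **Multinomial probabilities.** Let $p,p'$ be distributions on $d+1$ outcomes with $np$ integral, and let $\mathrm{KL}$ denote relative entropy. Then
$$\Pr(\mathrm{Mult}(n,p')=np)=\Pr(\mathrm{Mult}(n,p)=np)\,e^{-n\mathrm{KL}(p\|p')} .$$
For every set $O$ of outcomes, $\mathrm{KL}(p\|p')$ is at least $2(p(O)-p'(O))^2$ and at least $(\sqrt{p(O)}-\sqrt{p'(O)})^2$. If $p$ stays away from the boundary, the first factor on the right is $O(n^{-d/2})$. If $p\to\pi>0$ and $\sqrt n(p-p')\to h$, then $n^{d/2}$ times the left side tends to the limiting normal density at $h$.
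4. **Poisson variables.** A Poisson process with finite intensity $\iota$ satisfies $E\prod_C\omega(C)=\exp\int(\omega-1)\,d\iota$ for bounded $\omega\ge0$. Independent Poisson variables are determined by their joint factorial moments, and convergence of these moments implies convergence in distribution.

### A.2 Lemmas

In the rest of the Appendix the model is balanced, $s$ is admissible and $a<1$.

Let $P_v$ be the set of bodies of the rules with head $v$. The $P_v$ are independent and identically distributed. Each is within total variation distance $O(1/n)$ of a random gate whose slots are filled with independent uniform atoms. A given atom occurs in $P_v$ with probability $(\kappa+o(1))/n$, and given this, $P_v$ is asymptotically a marked gate. Summing over the rules that could produce the arcs also shows that
$$\text{a fixed digraph with }h\text{ vertices and }h'\text{ arcs has }O(n^{h-h'})\text{ expected copies} \tag{8}$$
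in the dependency graph.

A tuple $(S_1,\dots,S_r)$ gives each atom $v$ a membership vector $\sigma_v\in\{0,1\}^r$. Its *profile* $p$ is the empirical distribution of these vectors. Let $\Psi(p)$ be the output law of a random gate evaluated coordinatewise on independent inputs with law $p$.

The membership vectors for $(T_P(S_1),\dots,T_P(S_r))$ are independent, with a common law $p'=\Psi(p)+O(1/n)$. Hence the expected number of tuples of supported models with profile $p$ is
$$\Pr(\mathrm{Mult}(n,p')=np). \tag{9}$$

Let $\pi_r$ be the law of $r$ bits that, given $X$, are independently true with probability $X$. The recursion for $X$ gives $\Psi(\pi_r)=\pi_r$.

**Lemma 1 (Far tuples).** *If $a+b<1$, the expected number of far pairs in $\mathcal S$ tends to $0$. If $r=1$ or $a+b>1$, the following statements hold.*

1. *The law $\pi_r$ is strictly positive.*
2. *The derivative of $\Psi$ at $\pi_r$ has real eigenvalues $\lambda_I$, indexed by the non-empty sets $I\subseteq\{1,\dots,r\}$. We have $\lambda_I=a-b$ if $|I|=1$, and $|\lambda_I|<1$ otherwise.*
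3. *For every sufficiently small $\varepsilon$, the expected number of pairwise far $r$-tuples in $\mathcal S$ tends to $\prod_I(1-\lambda_I)^{-1}$. Profiles outside any fixed neighbourhood of $\pi_r$ contribute $o(1)$.*

*Proof.* Let $y_I$ be the $p$-probability that all coordinates in $I$ are 0. Then $x_I=\sum_{J\subseteq I}(-1)^{|J|}y_J$ is the probability that all are 1. The $y_I$ with $I\ne\emptyset$ are coordinates on the simplex. Conjunctions true in all coordinates of $J$ occur at rate $g(x_J,y_J)$. By inclusion–exclusion, the $y_I$-coordinate of $\Psi$ is
$$\Psi_I=\exp\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|}g(x_J,y_J).$$
So the Jacobian is triangular, with diagonal entries
$$\frac{\partial\Psi_I}{\partial y_I}=\Psi_I\cdot\big(g_x+(-1)^{|I|}g_y\big)(x_I,y_I). \tag{10}$$
Consider profiles with $y_{\{i\}}=t$ for all $i$. For $|I|=1$, the entry (10) equals $a-b$. For $|I|=2$ we have $\Psi_I=\psi(y_I)$, where
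$$\psi(y)=t^2\exp g(s-t+y,\,y),\qquad\max(0,t-s)\le y\le t .$$
This function is increasing and strictly convex, with $\psi(t)=t$, $\psi'(t)=a+b$ and $\psi(t^2)\ge t^2$.

If $a+b<1$, then $t$ is its only fixed point. A pair with $y_I=y$ has distance $2(t-y)n$. By compactness, the profiles of far pairs therefore have $|p-\Psi(p)|$ bounded below. There are polynomially many profiles, so (9) and Fact 3 prove the first assertion.

If $a+b>1$, then $\psi$ has exactly one further fixed point $y_*$, with $t^2\le y_*<t$ and $\psi'(y_*)<1$. The numbers $E[(1-X_d)^2]$ are the iterates of $\psi$ started at $t^2$. Hence $E[(1-X)^2]=y_*$ and $E[X(1-X)]=t-y_*>0$. This proves statement 1.

Suppose all pair coordinates equal $y_*$, and let $J\subseteq I$ with $|J|=2$. Then $\Psi_I\le\Psi_J$, $x_I\le x_J$ and $y_I\le y_J$. So (10) has absolute value at most $\psi'(y_*)<1$, which proves statement 2.

The same bound shows that $\pi_r$ is the only fixed point with these single and pair coordinates. Indeed, given two such fixed points, take a minimal $I$ on which they differ. The mean value theorem for $\Psi_I$ along the segment between them gives a contradiction.

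For statement 3, take $\varepsilon<2(t-y_*)$ when $r\ge2$. By uniqueness and compactness, profiles outside a neighbourhood of $\pi_r$ contribute an exponentially small amount. The matrix $B=\mathrm{Id}-D\Psi(\pi_r)$ is invertible, so $|p-\Psi(p)|=\Omega(|p-\pi_r|)$ near $\pi_r$. Write $p=\pi_r+h/\sqrt n$. For bounded $h$ we have $\sqrt n(p-p')=Bh+o(1)$. By Fact 3, the sum of (9) is a dominated Riemann sum. It converges to
$$\int\varphi(Bh)\,dh=\frac1{|\det B|}=\prod_I(1-\lambda_I)^{-1},$$
where $\varphi$ is the limiting normal density. For $r=1$, all three statements need only $0<s<1$ and $1-a+b>0$. ∎

**Lemma 2 (Near tuples).** *Let $a+b\ne1$. There is $\delta>0$ with the following property. For fixed $r$ and $d\le\delta n$, the expected number of $r$-tuples in $\mathcal S$ with exactly $d$ non-constant membership vectors is $O((d+1)^{2^r}e^{-\delta d})$.*

*Proof.* Let $\Delta$ be the set of those $d$ atoms. For given $u$ and $v$, there is a sensitive arc $u\to v$ for $S_1$ with probability $(a+b+o(1))/n$. Indeed, no body avoiding $u$ may be true, which has probability $t+o(1)$. Independently, some body containing $u$ must have all its other literals true, which has probability $((g_x+g_y)(s,t)+o(1))/n$. Two such bodies occur with probability $O(n^{-2})$.

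The expected number of pairs of arcs from $\Delta$ to $v$ is $O(d^2/n^2)$. If there is at most one such arc, the output at $v$ is non-constant exactly when there is a sensitive one. Thus $p'$ gives the non-constant vectors mass $(a+b+o(1)+O(d/n))\,d/n$, whereas $p$ gives them mass $d/n$. For small $d/n$, Fact 3 gives $n\mathrm{KL}(p\|p')=\Omega(d)$.

Let $k=|S_1|$. Applying Fact 3 to the first coordinate gives
$$n\mathrm{KL}(p\|p')\ge\Omega\big((k-sn)^2/n\big)-O(1).$$
The same coordinate shows that $\Pr(\mathrm{Mult}(n,p)=np)=O(n^{-1/2})$. At most $(d+1)^{2^r}$ profiles have given values of $k$ and $d$. Average the two entropy bounds and sum (9) over $k$. ∎

Label the vertices of an $L$-pattern $H$ with vectors $\sigma_v\in\{0,1\}^r$. Call the labelling *valid* if every gate outputs the label of its vertex. Put
$$m(H,\sigma)=1\{\sigma\text{ valid}\}\prod_{v\text{ a leaf}}\pi_r(\sigma_v).$$
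Let $\iota(H)$ be the intensity of $H$ in $\mathcal C_L$. Labellings refer to a fixed representative of $H$, and the intensities of isomorphic labelled patterns are added.

**Lemma 3 (Short cycles).** *The multiset $\mathcal C^n_L$ converges in total variation to $\mathcal C_L$.*

*Suppose that $r=1$ or $a+b>1$. Take tuples $(S_1,\dots,S_r)$ whose profiles tend to $\pi_r$, and condition on all $S_i$ being supported. Then $\mathcal C^n_L$, labelled by membership vectors, converges in total variation to a Poisson process with intensity $\iota(H)\,m(H,\sigma)$. Its total intensity is $\sum_{\ell\le L}(\kappa^\ell+\sum_I\lambda_I^\ell)/\ell$.*

*Proof.* Call a forward vertex *inner* if its distance from the cycle is less than $L$. Let $H$ have $h$ inner vertices. An injective placement of $H$ in $A_n$ is realized exactly when two conditions hold:

- each vertex with a gate has the prescribed $P_v$;
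- no other atom has a body mentioning an inner vertex.

Without conditioning, the description of $P_v$ above shows that the expected number of cycles with pattern $H$ tends to $\iota(H)$. In particular, the second condition has limiting probability $e^{-\kappa h}$.

After conditioning, the $P_v$ remain independent. Each is conditioned to output $\sigma_v$, an event of probability $p'(\sigma_v)=\pi_r(\sigma_v)+o(1)$. We compare three factors with the unconditioned case.

First, a fraction $\prod_{v\in H}\pi_r(\sigma_v)+o(1)$ of the placements induce the labelling $\sigma$.

Second, the probability of a prescribed $P_v$ is divided by $p'(\sigma_v)$ if its output is $\sigma_v$. Otherwise it becomes zero.

Third, each other atom mentions an inner vertex with probability $O(1/n)$. Up to $o(1)$, these probabilities sum to
$$\sum_\tau\frac{np(\tau)}{p'(\tau)}\Pr(P_v\text{ mentions an inner vertex and outputs }\tau)\ \to\ \kappa h .$$
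So the limiting probability of the second condition is unchanged.

The product of these factors gives the limiting mean $\iota(H)m(H,\sigma)$. The same computation applies to disjoint unions of patterns. Overlapping patterns of distinct cycles have more arcs than vertices, and so contribute $O(1/n)$ by (8). That estimate survives the conditioning because $\pi_r>0$. Hence the joint factorial moments of any finitely many pattern counts converge to those of independent Poisson variables, with or without conditioning.

It remains to check that no mass is lost to bad or large patterns. Without conditioning, the expected number of all $\ell$-cycles tends to $\kappa^\ell/\ell$, which is their total limiting intensity. For the conditioned model, define
$$M(\sigma,\tau)=\kappa\Pr(\text{a marked gate outputs }\tau),$$
where the marked slot receives $\sigma$ and the other slots receive independent inputs with law $\pi_r$. The expected number of arcs $u\to v$ is $(M(\sigma_u,\sigma_v)+o(1))/(n\pi_r(\sigma_v))$. So the expected number of $\ell$-cycles tends to $\operatorname{tr}M^\ell/\ell$.

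This is also the sum of $\iota(H)m(H,\sigma)$ over labelled patterns of length $\ell$. Indeed, since $\Psi(\pi_r)=\pi_r$, independent $\pi_r$-labels on the leaves give independent $\pi_r$-labels on the roots of the input trees. The mean number of valid labellings of the cycle is then $\operatorname{tr}(M/\kappa)^\ell$, and each extends uniquely to the other forward vertices. The totals agree, so Markov's inequality gives convergence in total variation.

Finally, the rows of $M$ sum to $\kappa$. On signed measures of total mass zero, $M$ acts as $D\Psi(\pi_r)$, by the product rule over slots. Therefore $\operatorname{tr}M^\ell=\kappa^\ell+\sum_I\lambda_I^\ell$. ∎

### A.3 Proofs for Section 3

*Proof of Proposition 6.* The claims about distances follow from Lemmas 1 and 2, with $\varepsilon\le\delta$.

To bound the $r$-th moment, we may use an auxiliary value $\varepsilon\le\delta/(2r)$. Let $N$ be the largest size of a pairwise far family in $\mathcal S$. Let $N'$ be the largest number of members within distance $\varepsilon n$ of a single member. Then $|\mathcal S|\le NN'$.

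By Lemma 1, all factorial moments of $N$ are bounded. Also, $(N')^{2r}$ is at most the number of $(2r+1)$-tuples in $\mathcal S$ with at most $\delta n$ non-constant membership vectors. This has bounded mean by Lemma 2. Cauchy–Schwarz now bounds $E[|\mathcal S|^r]$.

By (9), $E[Z^{2r}]$ is at most the number of profiles, which is polynomial in $n$. With (7) and Cauchy–Schwarz, this gives $E[Z^r1\{\mathsf{AS}(P)\not\subseteq\mathcal S\}]\to0$. ∎

*Proof of Proposition 7.* The first claim is part of Lemma 3.

For a pattern labelled with single bits, define $\phi_z$ as follows. It is $0$ if the cycle is sensitive and entirely true. It is $z/2$ if the cycle is sensitive, carries both truth values, and has a closure with at most $L$ vertices. It is $1$ otherwise. The labelled pattern determines $\phi_z$, because a closure that reaches distance $L$ has more than $L$ vertices.

If no pattern is bad, a pairwise far tuple in $\mathcal S$ contributes to $Y_L$ the product, over the cycles of length at most $L$, of $\prod_i\phi_{z_i}(H,\sigma^i)$. Here $\sigma^i$ is the $i$-th coordinate of the labelling. The contribution of a tuple always lies in $[0,1]$.

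Apply Lemmas 1 and 3, and expand the Poisson expectation over the number of points. The required limit is
$$\prod_I\frac{\exp(-\sum_{\ell\le L}\lambda_I^\ell/\ell)}{1-\lambda_I}\cdot E\Big[1\{\mathcal C_L\in\mathcal E\}\prod_{H\in\mathcal C_L}\sum_\sigma m(H,\sigma)\prod_i\phi_{z_i}(H,\sigma^i)\Big]. \tag{11}$$

Fix one coordinate and the bits on the leaves. A cycle that is not sensitive has exactly one valid labelling. A sensitive cycle has none if its number of negative arcs is odd, and two otherwise. Those two are constant on the cycle exactly when it has no negative arc. In every case, the sum of $\phi_z$ over the valid labellings is the weight used to define $\omega^L_C(z)$.

Independent $\pi_r$-labels on the leaves can be generated by completing their input trees and then sampling the $r$ coordinates independently with the probabilities $X$. So the sum over $\sigma$ in (11) equals $E[\prod_i\omega_C^L(z_i)\mid H]$. Different cycles are completed independently.

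The $r$ singleton sets $I$ supply the prefactors in (5). The other sets contribute
$$\eta_{r,L}=\exp\sum_{|I|\ge2}\ \sum_{\ell>L}\lambda_I^\ell/\ell,$$
which tends to 1 by Lemma 1. ∎

*Proof of Proposition 8.* Call a set of atoms *recurrent* if each of its atoms receives an arc from the set. Cycles and closures are recurrent. So is the symmetric difference of two supported models. Let $\Gamma$ be the union of all recurrent sets with at most $L$ atoms.

By (8), $E[|\Gamma|]=O(1)$. Moreover, w.h.p. no atom receives two arcs from $\Gamma$. Otherwise some set of at most $2L+1$ atoms would span more arcs than it has atoms. The expected number of supported models of size $k$ is $\Pr(U(k)=k)$. So by (4), w.h.p. every member of $\mathcal S$ has size within $n^{2/3}-|\Gamma|$ of $sn$. Assume these two events.

Let $S\in\mathcal S$ and $\Delta\subseteq\Gamma$. Each atom has at most one input in $\Gamma$, which has two consequences.

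- The same arcs starting in $\Gamma$ are sensitive for $S$ and for $S\triangle\Delta$.
- The set $T_P(S)\triangle T_P(S\triangle\Delta)$ consists of the ends of the sensitive arcs starting in $\Delta$.

Hence $S\triangle\Delta\in\mathcal S$ exactly when this set of ends equals $\Delta$. Tracing arcs backwards shows that this happens exactly when $\Delta$ is a union of closures of sensitive cycles.

Predecessors within $\Gamma$ are unique. So distinct closures inside $\Gamma$ are disjoint, and each meets no cycle in $\Gamma$ other than its own. Flipping such closures preserves the sensitive cycles of length at most $L$ and the closures with at most $L$ atoms.

Now let $S\in\mathcal S_L$, and flip a collection of closures with at most $L$ atoms each. The result lies in $\mathcal S_L$ exactly when none of the flipped cycles was entirely false, that is, when all the flipped closures are switches. This proves the first assertion.

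Suppose also that no distance lies in $(L,\varepsilon n]$. Once $\varepsilon n\ge2L$, not being far is transitive. Flipping switches one at a time therefore stays within a class. Conversely, two members of a class differ by a recurrent set with at most $L$ atoms. By the above, that set is a union of switches. ∎
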